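# A short proof of the structure theorem and the max-flow min-cut property for ±1-resistant sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdi and Cornuéjols classified the ±1-resistant subsets of $\{0,1\}^n$. This class contains every cube-ideal set that stays cube-ideal whenever one point is added or removed. They deduced that the cuboids of these sets have the max-flow min-cut property. We give short, self-contained proofs of both results. The classification is read off from one extremal sub-hypercube, and the integral packings are then constructed directly.

## 1 Introduction

Let $n\ge 1$. To a point $x\in\{0,1\}^n$ associate the set $C(x):=\{(i,x_i): i\in[n]\}$ of *elements* of $[n]\times\{0,1\}$. The *cuboid* of $S\subseteq\{0,1\}^n$ is the family $\operatorname{cuboid}(S):=\{C(x):x\in S\}$. Nonnegative integer weights $w$ on the elements define two dual linear programs, in which $C$ ranges over the members of the cuboid:

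$$
(P)\quad \min\Big\{w^\top u:\ \sum_{e\in C}u_e\ge 1\ \ \forall C,\ \ u\ge \mathbf 0\Big\},
\qquad
(D)\quad \max\Big\{\mathbf 1^\top y:\ \sum_{C\ni e}y_C\le w_e\ \ \forall e,\ \ y\ge \mathbf 0\Big\}.
$$

If $(P)$ attains its optimum at an integral point for every such $w$, the cuboid is *ideal* and $S$ is *cube-ideal*. If the same is true of $(D)$, the cuboid has the *max-flow min-cut property*. The first of the two results that we reprove is the following.

**Theorem 1.1** ([1, Theorem 1.2]). *Suppose that $S\subseteq\{0,1\}^n$ is cube-ideal and that $\operatorname{cuboid}(S)$ lacks the max-flow min-cut property. Then adding or removing some single point turns $S$ into a set that is not cube-ideal.*

The second result requires some terminology, mostly taken from [1]. Points of $S$ are *feasible*, and the other points of $\{0,1\}^n$ are *infeasible*. Two points are *neighbors* if they differ in exactly one coordinate. The *infeasible components* are the components of the graph that this relation induces on the infeasible points.

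A *sub-hypercube* is obtained by *fixing* the values of some coordinates and leaving the rest *free*. It is a *square* if exactly two coordinates are free. We write $e_i$ for the $i$th unit vector and $\triangle$ for addition modulo 2. *Twisting* coordinate $i$ replaces $S$ by $S\triangle e_i$. Sets that differ only by twisting and permuting coordinates are *isomorphic*, written $\cong$.

**Theorem 1.2** ([1, Theorem 1.3]). *Suppose that $S\subseteq\{0,1\}^n$ is cube-ideal and remains so whenever one point is added or removed. Then $S$ belongs to one of these classes:*

- *(i) $S\cong A_k\times\{0,1\}^{n-k}$ with $2\le k\le n$, where $A_k=\{\mathbf 0,\mathbf 1\}\subseteq\{0,1\}^k$;*
- *(ii) $S\cong B_k\times\{0,1\}^{n-k}$ with $3\le k\le n$, where $B_k=\{\mathbf 0,e_1,\mathbf 1\}\subseteq\{0,1\}^k$;*
- *(iii) $S\cong C_8\times\{0,1\}^{n-4}$, where $C_8=\{0000,1000,1010,1011,1111,0111,0101,0100\}$;*
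- *(iv) $S\cong D_k\times\{0,1\}^{n-k}$ with $3\le k\le n$, where $D_k=\{\mathbf 0,e_2,\mathbf 1-e_2,\mathbf 1-e_2-e_3\}\subseteq\{0,1\}^k$;*
- *(v) $S$ is a sub-hypercube;*
- *(vi) all infeasible components are sub-hypercubes, and no feasible point has three or more infeasible neighbors.*

### 1.1 ±1-resistance and the idea of the proof

A *minor* of $S$ is obtained by choosing a sub-hypercube $W$ and projecting $S\cap W$ onto some of the free coordinates of $W$. A minor of a minor is again a minor. Let
$$P_3:=\{110,101,011\},\qquad S_3:=P_3\cup\{111\}.$$
The set $S$ is *±1-resistant* if neither $S$, nor any set obtained from it by adding or removing one point, has a minor isomorphic to $P_3$ or $S_3$.

Cube-ideal sets have no such minor (Remark 2.2). Theorems 1.1 and 1.2 are therefore consequences of the next two statements, which we prove in full.

**Theorem 1.3** ([1, Theorem 3.4]). *The ±1-resistant subsets of $\{0,1\}^n$ are exactly the sets in classes (i)–(vi).*

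**Theorem 1.4** ([1, Corollary 8.6]). *If $S\subseteq\{0,1\}^n$ is ±1-resistant, then $\operatorname{cuboid}(S)$ has the max-flow min-cut property.*

Call a sub-hypercube $W$ *pinched* if $S\cap W$ is nonempty and two free coordinates of $W$ are constant on $S\cap W$. Let $S$ be ±1-resistant. If no sub-hypercube is pinched, then $S$ is in class (vi). Otherwise, a maximal pinched sub-hypercube turns out to fix at most two coordinates, and their number decides the class:

| Number of fixed coordinates | Class of $S$ |
|---|---|
| 0 | (v) |
| 1 | (i), (ii) or (iv) |
| 2 | (iii) |

This is proved in §3, using two local lemmas from §2. The converse is proved in §4, and the packings are built in §5.

### 1.2 Related work

All four theorems above are due to Abdi and Cornuéjols [1], and we know of no other proof of them. Their argument starts from a list of excluded minors. It then treats disconnected sets, sets with a $D_3$ minor, and the remaining sets separately, by means of inductions and case analyses in dimensions up to six. It also relies on the theory of 1-resistant sets of Abdi, Cornuéjols and Lee [3]. In particular, Theorem 1.4 is derived there from the theorem of [3] that a strictly polar 1-resistant set has a cuboid with the max-flow min-cut property.

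The proof below uses no outside result other than weak linear programming duality. Its main new ingredients are the choice of a maximal pinched sub-hypercube and the exchange argument in Lemma 5.3.

Several smaller ingredients are known, and we include their proofs.

- Remark 2.2 comes from [2].
- Lemma 2.3 comes from [3]; see [1, Lemma 1.6].
- Lemma 2.4 restates the absence of the minors called fragile, $F_1$ and $F_3$ in [1, Corollary 2.6].
- The last step of Proposition 3.1 and the treatment of a union of two sub-hypercubes in Proposition 3.2 follow [1, §7.1] and [1, §5], respectively.
- Lemma 5.1 is a form of the standard level-set decomposition for order polytopes [5].
- The cuboid of $C_8$ is the circulant clutter $C_8^4$, shown to be ideal by Cornuéjols and Novick [4]. We claim no novelty for Lemma 5.2.

## 2 Frames and two local lemmas

Let $S\subseteq\{0,1\}^n$. A *frame* consists of a sub-hypercube $W$, three free coordinates of $W$, and a *center* $c\in\{0,1\}^3$. The three coordinates split $W$ into eight *cells*, which we name by the values of these coordinates.

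A cell is *occupied* if it contains a feasible point, and *vacant* otherwise. The three cells at distance one from $c$ are *near*, and the four cells at distance at least two are *far*. The *score* of the frame is
$$
(\text{number of vacant near cells})+(\text{number of feasible points in far cells}).
$$

**Remark 2.1.** *$S$ is ±1-resistant if and only if every frame has score at least 2.*

*Proof.* Twisting all three coordinates turns $P_3$ and $S_3$ into $\{100,010,001\}$ and $\{000,100,010,001\}$. So a set has a minor isomorphic to one of them exactly when some frame has score 0. Adding or removing a point changes a score by at most 1, and a score of 1 can always be lowered to 0 in this way. □

**Remark 2.2.** *If some frame has score 0, then $S$ is not cube-ideal.*

*Proof.* We may assume that the frame uses $W$, coordinates $1,2,3$ and center $000$. Give weight 0 to each element $(i,a)$ such that $W$ fixes $x_i=1-a$. Give weight 1 to $(1,0),(2,0),(3,0)$, and weight 2 to all other elements.

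Put $u=1$ on the elements of weight 0, $u=\frac12$ on those of weight 1, and $u=0$ elsewhere. The far cells are vacant, so $u$ is a solution of $(P)$, of value $\frac32$. An integral solution of value at most $\frac32$ would be supported on the elements of weight 0 and at most one element of weight 1, say $(1,0)$. It would then miss $C(x)$ for a feasible point $x$ in the cell $100$. □

**Lemma 2.3.** *Let $S$ be ±1-resistant, let $Q$ be an infeasible sub-hypercube, and let $k$ be a coordinate fixed in $Q$. Then $S\cap(Q\triangle e_k)$ is empty or a sub-hypercube. In particular, if $S\neq\emptyset$ and some coordinate is constant on $S$, then $S$ is a sub-hypercube.*

*Proof.* Let $Q':=Q\triangle e_k$, and let $R$ be maximal among the infeasible sub-hypercubes contained in $Q'$. Suppose that $R$ fixes two coordinates $i,j$ that are free in $Q'$. After twisting, $(x_i,x_j,x_k)=(1,1,0)$ on $R$.

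Free $i,j,k$ in $R$, and consider the frame on these three coordinates with center $000$. The cell $110$ is $R$, and the cells with $x_k=1$ lie in $Q$, so all far cells are vacant. The cells $100$ and $010$ are occupied by the maximality of $R$. The score is therefore 1, a contradiction.

Thus every such $R$ is either $Q'$ or a half of $Q'$. Removing all of them from $Q'$ leaves the empty set or a sub-hypercube. □

**Lemma 2.4.** *Let $M\subseteq\{0,1\}^3$ be a minor of a ±1-resistant set $S$. Suppose that $p$ is the only point of $M$ in some square, and let $a,b$ be the two points of the opposite square at distance two from $p$. If $a\in M$, then $b\notin M$ and $\mathbf 1-p\in M$.*

*Proof.* We may assume that $M$ is the projection of $S\cap W$ onto coordinates $1,2,3$, that the square is $\{x_3=0\}$, and that $p=000$, $a=101$, $b=011$.

Suppose first that $b\in M$. In the frame with center $001$, all near cells are occupied, and the far cells $100,010,110$ are vacant. Hence the remaining far cell $111$ is occupied.

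Let $J$ be the set of the other free coordinates of $W$. For each cell $q$, let $T_q\subseteq\{0,1\}^J$ be the projection of its feasible points onto $J$. The cells $100$ and $110$ together form an infeasible sub-hypercube. By Lemma 2.3, the feasible points in the cells $101$ and $111$ form a sub-hypercube, so $T_{101}=T_{111}$. Symmetrically, $T_{011}=T_{111}$.

Choose $y\in T_{000}$, and choose $z\in T_{111}$ closest to $y$. Shrink $W$ by fixing each coordinate of $J$ on which $y$ and $z$ agree to their common value. The three near cells stay occupied, and the cell $111$ now has only the one feasible point given by $z$. This frame has score 1, a contradiction. So $b\notin M$.

If also $111\notin M$, then the half $\{x_2=1\}$ of $W$ is infeasible. By Lemma 2.3, $S\cap W$ is then a sub-hypercube, and hence so is $M$. But $M$ contains $000$ and $101$ and not $100$. □

## 3 Pinched sub-hypercubes and the structure theorem

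The two propositions of this section show that every ±1-resistant set lies in one of the classes (i)–(vi).

**Proposition 3.1.** *If $S$ is ±1-resistant and no sub-hypercube is pinched, then $S$ is in class (vi).*

*Proof.* Let $Q$ be a maximal infeasible sub-hypercube, and let $k$ be fixed in $Q$. By maximality and Lemma 2.3, $S\cap(Q\triangle e_k)$ is a sub-hypercube. It must be all of $Q\triangle e_k$, since otherwise $Q\cup(Q\triangle e_k)$ would be pinched. So every point outside $Q$ with a neighbor in $Q$ is feasible, and $Q$ is an infeasible component. Every infeasible point lies in such a $Q$.

Now suppose that a feasible point has three infeasible neighbors, say $\mathbf 0\in S$ and $e_1,e_2,e_3\notin S$. No square is pinched, so $e_1+e_2$, $e_1+e_3$ and $e_2+e_3$ are feasible. The frame on the eight points spanned by $e_1,e_2,e_3$, with center $111$, then has score 1, a contradiction. □

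**Proposition 3.2.** *If $S$ is ±1-resistant and some sub-hypercube is pinched, then $S$ is in one of the classes (i)–(v).*

*Proof.* Let $W$ be an inclusion-wise maximal pinched sub-hypercube. After twisting and permuting coordinates, we have
$$W=\{x: x_3=\dots=x_m=0\}$$
for some $m\ge2$, and $x_1=x_2=0$ on $S\cap W$. If $m=2$, then $W=\{0,1\}^n$ and $S$ is a sub-hypercube by Lemma 2.3. So assume $m\ge3$.

Let $M$ be the projection of $S$ onto the first $m$ coordinates. Then $\mathbf 0\in M$ and $e_1,\,e_2,\,e_1+e_2\notin M$.

**Claim 1.** *For each $i\in\{3,\dots,m\}$, the set $M$ contains $e_1+e_2+e_i$ and at most one of $e_1+e_i$, $e_2+e_i$.*

*Proof of Claim.* Freeing coordinate $i$ in $W$ gives a sub-hypercube that is not pinched. So $M$ contains at least one of the three points. Now apply Lemma 2.4, with $p=\mathbf 0$, to the part of $M$ in the sub-hypercube spanned by $e_1,e_2,e_i$. ◊

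Since $M$ contains $\mathbf 0$ and $e_1+e_2+e_3$ but not $e_1$, the set $S$ is not a sub-hypercube. Lemma 2.3 therefore gives:
$$\text{no coordinate is constant on } S. \tag{1}$$

**Claim 2.** *If $m=3$, then $S$ is in class (i), (ii) or (iv).*

*Proof of Claim.* By Claim 1 and the symmetry between coordinates 1 and 2, we may assume that $011\notin M$. Then the sub-hypercubes $\{x_1=0,\,x_2=1\}$ and $\{x_1=1,\,x_3=0\}$ are infeasible. So $S$ is the union of the nonempty sets
$$L:=S\cap\{x_1=x_2=0\},\qquad L':=S\cap\{x_1=x_3=1\},$$
and both are sub-hypercubes by Lemma 2.3.

Suppose that two coordinates $i,j$ are free in one of $L,L'$ and fixed in the other. The projection of $S$ onto coordinates $1,i,j$ then consists of a full square and one point of the opposite square, contrary to Lemma 2.4. So each of $L,L'$ has at most one free coordinate that is fixed in the other.

By (1), we can twist so that all fixed coordinates of $L$ equal 0 and all fixed coordinates of $L'$ equal 1. The coordinates free in both split off as a factor $\{0,1\}^{n-k}$. Here $k\ge3$, because none of $1,2,3$ is free in both. On the other $k$ coordinates, $L$ is $\{\mathbf 0\}$ or $\{\mathbf 0,e_i\}$, and $L'$ is $\{\mathbf 1\}$ or $\{\mathbf 1,\mathbf 1-e_j\}$, where $i\ne j$. The union is isomorphic to $A_k$, $B_k$ or $D_k$, according as it has two, three or four points. (In the last case, twist coordinate $i$.) ◊

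**Claim 3.** *If $m\ge4$, then $m=4$ and, after possibly exchanging coordinates 1 and 2,*
$$M=\{0000,\ 0010,\ 1010,\ 1110,\ 1111,\ 1101,\ 0101,\ 0001\}.$$

*Proof of Claim.* Take distinct $i,j\in\{3,\dots,m\}$. Let $U\subseteq\{0,1\}^4$ be the part of $M$ in the sub-hypercube spanned by $e_1,e_2,e_i,e_j$, with its coordinates renumbered $1,2,3,4$. We know that
$$0000,\ 1110,\ 1101\in U,\qquad 1000,\ 0100,\ 1100\notin U.$$
These facts are invariant under the map $\sigma(x_1x_2x_3x_4):=x_2x_1x_4x_3$. By Claim 1, after possibly exchanging coordinates 1 and 2, we also have $0110\notin U$.

Apply Lemma 2.4 inside $\{x_2=1\}$. The only point of $U$ in the square $\{x_2=1,\,x_4=0\}$ is $1110$, and $1101\in U$. Hence
$$0111\notin U,\qquad 0101\in U.$$
Claim 1 now gives $1001\notin U$. Since $1001=\sigma(0110)$, the image of the same argument under $\sigma$ gives
$$1011\notin U,\qquad 1010\in U.$$

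Say that an index $h\in\{3,\dots,m\}$ has *type* $r\in\{1,2\}$ if $e_r+e_h\in M$. We have just shown that, of any two indices, one has type 1 and the other has type 2. By Claim 1, no index has both types. So there are only two indices. That is, $m=4$, and we may take $U=M$.

Four points remain to be decided. Apply Lemma 2.4 inside $\{x_2=0\}$. The only point of $M$ in the square $\{x_1=1,\,x_2=0\}$ is $1010$, and $0000\in M$. Hence $0011\notin M$ and $0001\in M$. By the symmetry $\sigma$, also $0010\in M$.

Finally, if $1111\notin M$, then $\{x_3=x_4=1\}$ is infeasible. Lemma 2.3 would then make $M\cap\{x_3=1,\,x_4=0\}=\{0010,1010,1110\}$ a sub-hypercube, which it is not. So $1111\in M$. ◊

It remains to recover $S$ in the case of Claim 3. Exchanging coordinates $1,2$ with $3,4$ shows that $M\cong C_8$.

The points of $M$, in the order listed, form a cycle. Each edge of this cycle can be moved off $M$ by flipping one further coordinate. For the first four edges, flipping coordinates $2,4,3,1$, respectively, gives
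$$\{0100,0110\},\quad\{0011,1011\},\quad\{1000,1100\},\quad\{0110,0111\}.$$
The other four edges follow because $M$ is invariant under $x\mapsto\mathbf 1-x$.

For $q\in M$, let $T_q:=\{y\in\{0,1\}^{n-4}:(q,y)\in S\}$. By Lemma 2.3, the feasible points above any edge $qq'$ of the cycle form a sub-hypercube. So $T_q$ and $T_{q'}$ are the same sub-hypercube. Consequently $S=M\times T$ for a sub-hypercube $T$, and $T=\{0,1\}^{n-4}$ by (1). Thus $S$ is in class (iii). □

## 4 The six classes are ±1-resistant

Let $S$ be in one of the classes (i)–(vi), and consider a frame on a sub-hypercube $W$. The classes are closed under isomorphism, so we may assume that the frame has coordinates $1,2,3$ and center $000$. By Remark 2.1, we must show that its score is at least 2.

**Classes (i), (ii), (iv) and (v).** Here $S=L\cup L'$ for sub-hypercubes $L,L'$, each having at most one free coordinate that is fixed in the other. Moreover, either $L=L'$ or no coordinate is constant on $S$. A score of at most 1 can arise in two ways.

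First, two near cells, say $100$ and $010$, may be occupied while all far cells are vacant. A sub-hypercube meeting both of these cells also meets $110$. So $L\neq L'$, and each of $L,L'$ meets one of the two cells. Coordinate 3 is free in neither, as $101$ and $011$ are vacant. Then $x_3=0$ throughout $S$, a contradiction.

Second, all three near cells may be occupied while the far cells contain exactly one feasible point. One of the two sub-hypercubes meets two near cells; say $L$ meets $100$ and $010$. Then $L$ meets $110$, and coordinates 1 and 2 are free in $L$. At least one of these coordinates is free in $L'$ too. So whichever of $L,L'$ meets $001$ also meets $101$ or $011$. Two far cells are now occupied, a contradiction.

**Class (iii).** Fixing any one coordinate of $C_8$ leaves a set isomorphic to $D_3$. So if $W$ fixes a coordinate of the factor $C_8$, the previous case applies. Otherwise $S\cap W$ is invariant under flipping all free coordinates of $W$. This map sends the three near cells to three distinct far cells. Each near cell is thus either vacant or matched with an occupied far cell, and the score is at least 3.

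**Class (vi).** We may assume that the far cells contain at most one feasible point. Such a point cannot lie in the cell $111$, where it would have three infeasible neighbors. So $111$ is vacant.

Suppose that two other far cells are vacant, say $101$ and $011$. Together with $111$ they lie in one infeasible component. This component is a sub-hypercube, so it also contains the near cell $001$.

Hence at least one near cell is vacant if the far cells contain one feasible point, and all three are vacant if they contain none. In both cases the score is at least 2.

Together with §3, this proves Theorem 1.3. By Remarks 2.1 and 2.2, a set satisfying the hypothesis of Theorem 1.2 is ±1-resistant, so Theorem 1.2 follows. □

## 5 Cuboids of ±1-resistant sets have the max-flow min-cut property

A *cover* is a set of elements that meets every member of $\operatorname{cuboid}(S)$. For instance, $\{(i,0),(i,1)\}$ is always a cover. Given weights $w$, a list of points, with repetitions allowed, *respects* $w$ if each element $e$ belongs to $C(x)$ for at most $w_e$ entries $x$ of the list. We prove that every set $S$ in classes (i)–(vi) has the following property, which is invariant under isomorphism.

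> $(\ast)$ For all nonnegative integer weights $w$ and all integers $\tau\ge0$, if every cover has weight at least $\tau$, then some list of $\tau$ feasible points respects $w$.

Taking $\tau$ to be the minimum weight of a cover, $(\ast)$ gives integral solutions of $(P)$ and $(D)$ of equal value. Both are optimal by weak duality, so $(\ast)$ implies the max-flow min-cut property.

In proving $(\ast)$ we may assume that $\tau\ge1$. Then $S\neq\emptyset$, since the empty set is not a cover.

**Lemma 5.1.** *If $S$ is closed under coordinatewise minimum and maximum, then $S$ satisfies $(\ast)$.*

*Proof.* Let $v^0$ be the least point of $S$. If $w(i,0)<\tau$, then $\{(i,0)\}$ is not a cover, so there is a least point $v^i\in S$ whose $i$th coordinate is 1. For $t\in[\tau]$, let $x^t\in S$ be the maximum of $v^0$ and all $v^i$ with $w(i,0)<t$.

If $x^t_j=0$, then $t\le w(j,0)$. So $(j,0)$ is used at most $w(j,0)$ times.

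If $x^t_j=1$, then either $v^0_j=1$, or $v^i_j=1$ for some $i$ with $w(i,0)<t$. In the first case $\{(j,1)\}$ is a cover, and in the second $\{(i,0),(j,1)\}$ is a cover. Either way $t>\tau-w(j,1)$. So $(j,1)$ is used at most $w(j,1)$ times. □

The sets $A_k$, $B_k$ and $D_k\triangle e_2=\{\mathbf 0,e_2,\mathbf 1-e_3,\mathbf 1\}$ are chains in the coordinatewise order. Lemma 5.1 therefore settles classes (i), (ii), (iv) and (v).

**Lemma 5.2.** *Every set in class (iii) satisfies $(\ast)$.*

*Proof.* It suffices to treat $C_8$ itself. Any further coordinate $i$ can be filled in separately along the list, because $w(i,0)+w(i,1)\ge\tau$.

Rename the elements
$$(3,1),\ (4,0),\ (2,1),\ (1,1),\ (3,0),\ (4,1),\ (2,0),\ (1,0)$$
as $0,1,\dots,7$, taken modulo 8. The members of the cuboid become the eight translates of $\{0,1,3,6\}$. The eight infeasible points correspond to the translates of $\{0,1,2,3\}$, so they induce a cycle of length 8.

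The *pairs* $\{t,t+4\}$ and the *triples* $\{t,t+1,t+2\}$ are covers, and every cover contains one of them. Indeed, if a cover $B$ contains no pair, then the points $x$ with $C(x)\cap B=\emptyset$ form an infeasible sub-hypercube. This is a vertex or an edge of the cycle, so $B$ contains a triple.

We use induction on $\tau$. Suppose first that every triple has weight greater than $\tau$. The elements of weight 0 do not form a cover, so some member has only positive weights. Lower these weights by 1. Every pair loses 1 and every triple loses at most 2, so all covers still have weight at least $\tau-1$. Induction completes the list.

Otherwise, by rotational symmetry, we may assume that $w_0+w_1+w_2=\tau$. The covers $\{1,2,3\}$, $\{7,0,1\}$ and $\{3,7\}$ give
$$w_3-w_0\ge0,\qquad w_7-w_2\ge0,\qquad (w_3-w_0)+(w_7-w_2)\ge w_1.$$
So $w_1=r+s$ for some integers $0\le r\le w_3-w_0$ and $0\le s\le w_7-w_2$. Take the members
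$$\{0,3,5,6\},\quad\{2,4,5,7\},\quad\{1,3,4,6\},\quad\{1,4,6,7\}$$
with multiplicities $w_0,w_2,r,s$, respectively. These are $\tau$ members in all. For $t\in\{0,1,2\}$, element $t$ is used $w_t$ times, and element $t+4$ is used $\tau-w_t\le w_{t+4}$ times. Elements 3 and 7 are used $w_0+r\le w_3$ and $w_2+s\le w_7$ times. □

**Lemma 5.3.** *Every set in class (vi) satisfies $(\ast)$.*

*Proof.* Since $w(i,0)+w(i,1)\ge\tau$ for all $i$, some list of $\tau$ points of $\{0,1\}^n$ respects $w$. Choose one with as few infeasible entries as possible, and suppose that it has one.

After twisting, this entry is $\mathbf 0$, and its infeasible component is $\{x:x_i=0\ \ \forall i\in I\}$ for some $I\subseteq[n]$. Because this is a whole component,
$$\text{every point with exactly one 1 among the coordinates in } I \text{ is feasible.}\tag{2}$$

For each $i\in I$, the element $(i,1)$ is used exactly $w(i,1)$ times; otherwise we could replace $\mathbf 0$ by the feasible point $e_i$. These elements form a cover, so the $\tau$ entries have at least $\tau$ ones in $I$ altogether. The entry $\mathbf 0$ has none. Hence some entry $y$ has at least two ones in $I$.

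For any 0–1 point $v\le y$, replacing the entries $\mathbf 0,y$ by $v,\,y-v$ gives another list respecting $w$. If $y$ is infeasible, take $v=e_i$ with $i\in I$ and $y_i=1$. By (2), this reduces the number of infeasible entries. So $y$ is feasible.

Let $z$ be minimal among the feasible points that satisfy $z\le y$ and agree with $y$ on $I$. We claim that $z-e_i$ is feasible for some $i\in I$ with $z_i=1$. If not, then by minimality $z-e_i$ is infeasible for *every* $i$ with $z_i=1$. Since $z$ has at most two infeasible neighbors, $z=e_i+e_j$ with $i,j\in I$. But then $z-e_i=e_j$ is feasible by (2), a contradiction.

Take $v=z-e_i$ as in the claim. Then $v$ is feasible, and so is $y-v$ by (2). The replacement reduces the number of infeasible entries, contradicting the choice of the list. □

By Theorem 1.3 and Lemmas 5.1–5.3, every ±1-resistant set satisfies $(\ast)$. This proves Theorem 1.4.

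Finally, a cube-ideal set that stays cube-ideal whenever one point is added or removed is ±1-resistant, so its cuboid has the max-flow min-cut property. This proves Theorem 1.1. □
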